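# On the Spectral Gap of Two-Block Gibbs Samplers for Hierarchical Random Effects Models

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the Gibbs sampler that alternates exact draws of the covariance matrices of normal random effects with exact joint draws of the fixed and random effects. With a normal prior on the fixed effects, we prove that it is geometrically ergodic for every bounded log-concave likelihood and all proper inverse-Wishart priors. The random effects need not be identified, the likelihood need not be smooth, and there may be any number of covariance matrices. The same holds for finite products of bounded quasi-concave factors, which covers binary data with any monotone link.

We also show that the spectral gap is at least $c\kappa/m$. Here $m$ is the number of random effect vectors and $\kappa$ is a normalized marginal likelihood. The constant $c$ depends only on the number, sizes and prior degrees of freedom of the covariance matrices. In the worst case over bounded log-concave likelihoods, the bound is optimal up to a power of $\log(1/\kappa)$.

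Under a flat prior on $d$ fixed effects, a proper posterior gives geometric ergodicity for the same likelihoods, provided that each $p\times p$ covariance matrix has more than $p-1+d$ prior degrees of freedom. Examples show that this threshold is sharp, and that neither boundedness of the likelihood nor propriety of the covariance prior can be dropped in general.

## 1 Introduction

Posterior densities of hierarchical models are commonly explored by updating the effects and their covariance matrices in turn. Error estimates for the output usually rest on geometric ergodicity of the resulting chain, which is most often proved through drift and minorization conditions (Rosenthal, 1995).

For normal data this was done by Hobert and Geyer (1998), Jones and Hobert (2004), Román and Hobert (2012) and Abrahamsen and Hobert (2017), and for normal scale mixtures by de la Cruz and Humeniy (2026). Wang and Roy (2018) and Rao and Roy (2021) treat latent-variable samplers for probit and logistic mixed models, under conditions that exclude separated data. Each of these papers uses a particular likelihood and scalar variance components. Some allow improper variance priors or an unknown error variance, which we do not. Ascolani and Zanella (2024) allow general likelihoods and bound mixing times from warm starts, for randomly generated data as the number of groups grows.

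The closest work is that of Nygren, who considers a log-concave likelihood and one unstructured $p\times p$ covariance matrix. His Theorems 4.1 and 4.2 give geometric ergodicity under two kinds of assumption. The inverse-Wishart prior must have more than $p+1$ degrees of freedom. The log-likelihood plus the log-prior of the fixed effects must be twice continuously differentiable and strictly concave, with compact level sets, so that the data identify the random effects. On the evidence of a simulation, he presents a logistic model without identification as not geometrically ergodic.

We show that the prior need only be proper, and that the assumptions on the log-concave likelihood can be reduced to boundedness. In particular, the exact sampler for that logistic model is geometrically ergodic. We also weaken log-concavity, allow several covariance matrices, and determine the worst-case order of the spectral gap up to a logarithmic factor.

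The proof joins a posterior draw to a reference draw by a line segment and estimates how much mass these segments carry through each point. This is a continuous form of the path method of Jerrum and Sinclair (1989) and Diaconis and Stroock (1991). It yields a weighted Poincaré inequality, of the kind that Bobkov and Ledoux (2009) proved for Cauchy and other convex measures. Such inequalities have been used to analyze Gibbs samplers before, for example by Goyal, Deligiannidis and Kantas (2025). The new step is a path estimate for the matrix-variate $t$ density that holds for all proper priors and is uniform in $m$.

Section 2 collects background. Section 3 contains the main theorems, section 4 the examples, and section 5 a discussion. The Poincaré inequality is proved in section 6, using a comparison of inverse-Wishart laws from section 7.

## 2 Markov Chain Background

Let $\pi(\beta,\Sigma)$ be a probability density. One iteration of the two-block Gibbs sampler draws $\Sigma$ given $\beta$, and then $\beta$ given $\Sigma$. Let $Q^n(\beta_0,\cdot)$ be the law after $n$ iterations from $\beta_0$. The sampler is *geometrically ergodic* if there are $t<1$ and a finite function $G$ with
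$$\|Q^n(\beta_0,\cdot)-\pi\|_{TV}\le G(\beta_0)t^n\qquad\text{for all }\beta_0\text{ and }n\ge1 .$$
The draws of $\Sigma$ form a reversible chain with operator $Pf=E[E[f|\beta]\,|\,\Sigma]$. Its *spectral gap* is
$$\gamma=\inf_f\frac{E_\pi[\operatorname{Var}(f(\Sigma)|\beta)]}{\operatorname{Var}_\pi(f(\Sigma))},\tag{2.1}$$
where $f$ ranges over bounded functions with positive variance.

**Fact 2.1.** Let $\Pi f=E_\pi f$. The operator $P$ is positive semi-definite, and $P-\Pi$ has norm $1-\gamma$ on $L^2(\pi)$. The draws of $\beta$ form a reversible chain with the same gap (Liu, Wong and Kong, 1994). A geometrically ergodic reversible chain has a positive gap (Roberts and Rosenthal, 1997; Roberts and Tweedie, 2001). Hence $\gamma=0$ rules out geometric ergodicity.

We write $|\cdot|$ for the Euclidean (Frobenius) norm, $\|\cdot\|$ for the operator norm, and $\preceq$ for the positive semi-definite order. For a positive definite $p\times p$ matrix $\Psi$ and $\nu>p-1$, the inverse-Wishart law $IW(\Psi,\nu)$ has density proportional to
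$$(\det\Sigma)^{-(\nu+p+1)/2}\exp\{-\operatorname{tr}(\Psi\Sigma^{-1})/2\}.$$

**Fact 2.2** (see Muirhead, 1982). Let $\Sigma\sim IW(\Psi,\nu)$ and $W=\Sigma^{-1}$, and let $B$ be symmetric. If $\Psi-2B$ is positive definite, then $Ee^{\operatorname{tr}(BW)}=\det(I-2\Psi^{-1}B)^{-\nu/2}$. Consequently, for every symmetric $B$,
$$\operatorname{Var}(\operatorname{tr}(BW))=2\nu|\Psi^{-1/2}B\Psi^{-1/2}|^2 .$$
The $i$th diagonal entry of $\Sigma$ is distributed as $\Psi_{ii}/\chi^2_{\nu-p+1}$. If $\Psi=I$, then $\operatorname{tr}W\sim\chi^2_{p\nu}$, and $u^TWu\sim\chi^2_\nu$ for unit vectors $u$.

## 3 Bayesian Hierarchical Random Effects Models with Bounded Likelihood Functions

The models consist of the following parts.

(i) A measurable likelihood $\ell(\beta,\mu)\ge0$, not almost everywhere zero. Here $\mu\in\mathbf R^d$ with $d\ge0$, and $\beta=(\beta_1,\dots,\beta_r)$ with $\beta_j$ an $m_j\times p_j$ matrix.

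(ii) A prior density $\pi_0(\mu)$ and, independently for $j=1,\dots,r$,
$$\Sigma_j\sim IW(\Psi_j,\nu_j),\qquad \text{rows of }\beta_j\,|\,\Sigma_j\ \overset{iid}{\sim}\ N(0,\Sigma_j),$$
where $\Psi_j$ is positive definite and $\nu_j>p_j-1$.

The first block is $\Sigma=(\Sigma_1,\dots,\Sigma_r)$ and the second is $(\beta,\mu)$. Both are drawn exactly. The first update ignores $\mu$, so we may integrate $\mu$ out and work with
$$L(\beta)=\int\ell(\beta,\mu)\pi_0(\mu)\,d\mu .$$

Put $m=\sum_jm_j$ and $k_j=\nu_j+m_j$. Let $q(\Sigma)$ and $\phi(\beta|\Sigma)$ be the prior densities in (ii). Given $\beta$, the $\Sigma_j$ are independent with laws
$$IW(S_j,k_j),\qquad S_j=\Psi_j+\beta_j^T\beta_j,\tag{3.1}$$
under both the prior and the posterior. The marginal prior density of $\beta$ is $w(\beta)\propto\prod_j(\det S_j)^{-k_j/2}$. Its marginal posterior density is $Lw/\bar L$, where $\bar L=\int Lw$.

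We use a single property of $L$.

**Condition (S).** $L$ is finite, and there is a measurable $L_0\ge0$, not almost everywhere zero, such that
$$L(\lambda x+(1-\lambda)z)\ge L(x)L_0(z)\qquad\text{for all }x,z\text{ and }\lambda\in[0,1].$$

Taking $\lambda=1$ shows that $L_0\le1$. Taking $\lambda=0$ shows that $L$ is bounded, so the posterior is proper. Recall that a function is *quasi-concave* if its upper level sets are convex.

**Claim 3.1.** Condition (S) holds in each of the following cases.

(a) $L$ is bounded and log-concave. Then we may take $L_0=L/\sup L$.

(b) The prior $\pi_0$ is normal, and $\ell$ is a finite product of measurable, bounded, non-negative, quasi-concave factors $\ell_i$. If the factors are scaled to lie in $[0,1]$, we may take $L_0=2^{-d/2}L$.

*Proof.* Write $\eta=1-\lambda$. In case (a),
$$L(\lambda x+\eta z)\ge\min\{L(x),L(z)\}\ge L(x)L(z)/\sup L .$$
In case (b), the same argument applied to each factor gives
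$$\ell(\lambda u+\eta u')\ge\ell(u)\ell(u').\tag{3.2}$$
Let $\mu,\mu'$ be independent draws from $\pi_0$. Then $\lambda\mu+\eta\mu'$ is normal with the same mean, and its covariance is multiplied by $\lambda^2+\eta^2\in[1/2,1]$. Its density is therefore at most $2^{d/2}\pi_0$. Hence
$$L(x)L(z)\le E\,\ell(\lambda x+\eta z,\lambda\mu+\eta\mu')\le2^{d/2}L(\lambda x+\eta z).\qquad\square$$

**Remark 3.1.** Marginals of log-concave functions are log-concave (Prékopa, 1973). So case (a) covers every bounded log-concave $\ell$ with any proper log-concave $\pi_0$. It also covers Nygren's assumptions. Under those, $\log(\ell\pi_0)$ is concave with compact level sets, so $\ell\pi_0\le Ce^{-c|\beta|-c|\mu|}$ and $L$ is bounded.

### 3.1 Spectral Gap

Independently for each $j$, let $\Xi_j$ be uniform on $\{\Xi:\Psi_j\preceq\Xi\preceq2\Psi_j\}$. Given $\Xi_j$, let $Z_j$ have $m_j$ independent $N(0,\Xi_j)$ rows. Put $Z=(Z_1,\dots,Z_r)$ and
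$$\kappa=E[L_0(Z)]\in(0,1].$$
In case (a), $\kappa$ is the average of the marginal likelihood $M(\Sigma)=\int L(\beta)\phi(\beta|\Sigma)\,d\beta$ over this range of covariance matrices, divided by $\sup L$.

The change of variables $\beta_j\mapsto\beta_j\Psi_j^{-1/2}$, $\Sigma_j\mapsto\Psi_j^{-1/2}\Sigma_j\Psi_j^{-1/2}$ preserves $\gamma$, $\kappa$ and Condition (S). From now on we therefore take $\Psi_j=I$.

**Lemma 3.1.** Assume Condition (S). Let $g$ be bounded and continuously differentiable. Let $v\ge0$ be measurable, and suppose that for all $\beta$ and all directions $D=(D_1,\dots,D_r)$,
$$(\partial_Dg(\beta))^2\le v(\beta)\sum_j\big|S_j^{-1/2}\beta_j^TD_jS_j^{-1/2}\big|^2.\tag{3.3}$$
Then $\operatorname{Var}_\pi(g)\le(C/\kappa)E_\pi[v]$, where $C$ depends only on $r$ and the pairs $(p_j,\nu_j)$.

*Proof.* See section 6. □

**Theorem 3.1 (Spectral Gap).** *Suppose that $\nu_j>p_j-1$ for all $j$ and that Condition (S) holds. Then*
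$$\gamma\ge\frac{c\,\kappa}{m},$$
*where $c>0$ depends only on $r$ and the pairs $(p_j,\nu_j)$.*

*Proof.* Let $f(\Sigma)$ be bounded and put $g(\beta)=E[f|\beta]$. The laws (3.1) form an exponential family, so $g$ is smooth. With $\dot S_j=\beta_j^TD_j+D_j^T\beta_j$,
$$\partial_Dg(\beta)=-\tfrac12\operatorname{Cov}\Big(f,\ \sum_j\operatorname{tr}(\dot S_j\Sigma_j^{-1})\ \Big|\ \beta\Big).$$
The Cauchy–Schwarz inequality and Fact 2.2 give
$$(\partial_Dg)^2\le\operatorname{Var}(f|\beta)\sum_j\frac{k_j}{2}\big|S_j^{-1/2}\dot S_jS_j^{-1/2}\big|^2\le\operatorname{Var}(f|\beta)\sum_j2k_j\big|S_j^{-1/2}\beta_j^TD_jS_j^{-1/2}\big|^2 .$$
Thus (3.3) holds with $v=2(\max_jk_j)\operatorname{Var}(f|\beta)$. By Lemma 3.1,
$$\operatorname{Var}_\pi(f)=E_\pi[\operatorname{Var}(f|\beta)]+\operatorname{Var}_\pi(g)\le\Big(1+\frac{2C\max_jk_j}{\kappa}\Big)E_\pi[\operatorname{Var}(f|\beta)].$$
Since $\kappa\le1$ and $k_j\le(1+\nu_j)m$, the result follows from (2.1). □

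### 3.2 Geometric Ergodicity

**Theorem 3.2 (Geometric Ergodicity).** *Under the assumptions of Theorem 3.1, there are $\alpha\in(0,1]$ and a finite function $G$ such that*
$$\|Q^n(\beta_0,\cdot)-\pi\|_{TV}\le G(\beta_0)(1-\gamma)^{\alpha(n-1)}\qquad\text{for all }\beta_0\text{ and }n\ge1 .$$
*If $L$ is everywhere positive, we may take $\alpha=1$.*

*Proof.* Choose $R$ with $\int_{|\beta|\le R}L>0$, and then $s\in(1,2]$ with $(s-1)R^2<1$. If $L>0$ everywhere, take $R=1/2$ and $s=2$. Restricting the integral that defines $M$ to this ball gives, for some $c_L>0$,
$$M(\Sigma)\ge c_L\prod_j(\det\Sigma_j)^{-m_j/2}\exp\{-R^2\operatorname{tr}\Sigma_j^{-1}/2\}.$$
The density of the first draw $\Sigma^{(1)}$ with respect to the marginal posterior is therefore
$$u(\Sigma)=\frac{\bar L\,\phi(\beta_0|\Sigma)}{w(\beta_0)M(\Sigma)}\le C(\beta_0)\exp\Big\{\frac{R^2}{2}\sum_j\operatorname{tr}\Sigma_j^{-1}\Big\}.$$
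Since $S_j\succeq I$, Fact 2.2 shows that $E_\pi[u^s]=E[u(\Sigma^{(1)})^{s-1}]<\infty$.

The operator $P^{n-1}-\Pi$ has norm at most $2$ on $L^1(\pi)$ and at most $(1-\gamma)^{n-1}$ on $L^2(\pi)$. By the Riesz–Thorin theorem, its norm on $L^s(\pi)$ is at most $2(1-\gamma)^{\alpha(n-1)}$, where $\alpha=2(s-1)/s$.

By reversibility, $\Sigma^{(n)}$ has density $P^{n-1}u$. The second block is drawn from its exact conditional law, so
$$\|Q^n(\beta_0,\cdot)-\pi\|_{TV}=\tfrac12\|(P^{n-1}-\Pi)u\|_{L^1(\pi)}\le\|u\|_{L^s(\pi)}(1-\gamma)^{\alpha(n-1)}.\qquad\square$$

### 3.3 Flat Priors on the Fixed Effects

With a flat prior, $L$ may be unbounded even though $\ell$ is bounded. The growth can be absorbed by the covariance priors, at a cost of $d$ degrees of freedom.

**Theorem 3.3 (Flat Prior).** *Let $\pi_0\equiv1$ on $\mathbf R^d$, and let $\ell$ be a finite product of measurable, bounded, non-negative, quasi-concave factors. Suppose that $\nu_j>p_j-1+d$ for all $j$ and that the posterior is proper. Then $\gamma>0$ and the sampler is geometrically ergodic.*

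*Proof.* Constants in this proof may depend on the whole model. Scale the factors so that (3.2) holds, and write $\eta=1-\lambda$ and $y=\lambda x+\eta z$.

*Step 1.* For small $t>0$, the convex set $\bigcap_i\{\ell_i\ge t\}$ has positive measure, and hence an interior point $(z_0,\mu_0)$. So there are balls $B_1,B_2$ about $z_0$, of radii $\rho$ and $2\rho$, such that $\ell$ is bounded away from zero on the product of $B_2$ with a ball about $\mu_0$. In particular, $L\ge c$ on $B_2$. For $z\in B_1$ and $\lambda\in(0,1]$, inequality (3.2) gives
$$L(y)=\lambda^d\int\ell(y,\lambda\mu+\eta\mu_0)\,d\mu\ge c\lambda^dL(x).\tag{3.4}$$

*Step 2.* Let $\lambda_x=\rho/(\rho+|x-z_0|)$, so that $1/\lambda_x$ is comparable to $1+|x|$. If $\lambda\le\lambda_x$ and $z\in B_1$, then $y\in B_2$. Propriety implies $\int_{B_2}L<\infty$. Averaging (3.4) over $z\in B_1$ at $\lambda=\lambda_x/2$ therefore gives $L(x)\le C(1+|x|)^d$. In particular, $L$ and $M$ are finite everywhere.

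Use this bound and $L(y)\ge c$ when $\lambda\le\lambda_x$, and use (3.4) when $\lambda>\lambda_x$. For all $z\in B_1$ and $\lambda\in[0,1]$ we obtain
$$L(x)\le C\min\{1/\lambda,\,1+|x|\}^d\,L(y).\tag{3.5}$$

*Step 3.* Let $\Delta(x)=\prod_j\det(I+x_j^Tx_j)$, and let $s$ be the largest singular value among the $x_j$. Then
$$\frac{\Delta(x)}{\Delta(\lambda x)}\ge\frac{1+s^2}{1+\lambda^2s^2}\ge c\min\{1/\lambda,\,1+|x|\}^2 .$$
Also $\Delta(y)\le C\Delta(\lambda x)$, because $y_j^Ty_j\preceq2\lambda^2x_j^Tx_j+2z_j^Tz_j$ and $z$ is bounded. Together with (3.5), this shows that $L'=L\Delta^{-d/2}$ satisfies Condition (S), with $L_0$ a positive multiple of the indicator of $B_1$.

The marginal posterior of $\beta$ is unchanged if we replace $L$ by $L'$ and each $\nu_j$ by $\nu_j-d>p_j-1$. So the conclusion of Lemma 3.1 holds for this posterior, with a finite constant. The proofs of Theorems 3.1 and 3.2 now give $\gamma>0$ and geometric ergodicity. □

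## 4 Examples

### 4.1 Example 1: Binary Data

Suppose that binary observations have success probabilities $F(\zeta_i)$. Here $F$ is non-decreasing with values in $(0,1)$, and each $\zeta_i$ is an affine function of $(\beta,\mu)$. Both $F(\zeta_i)$ and $1-F(\zeta_i)$ are bounded and quasi-concave. With a normal prior on $\mu$ and proper inverse-Wishart priors, Theorem 3.2 therefore applies to every design and every data set, including completely separated data. Claim 3.1(b) likewise covers Poisson data with log link and Student $t$ errors with known scale.

The model in section 6.3 of Nygren is a logistic model of this kind, after the linear predictor is subtracted from each random effect. This shift takes place within the second block and does not change the chain of variances. The exact sampler for that model is thus geometrically ergodic.

### 4.2 Example 2: Sharpness of the Bound

For the rest of this section let $r=1$ and $\Psi=I$, and put $\delta=\nu-p+1$. Let $b$ and $\sigma$ be the upper left entries of $\beta$ and $\Sigma$, and let $T=\log\sigma$.

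**Claim 4.1.** Suppose that $\delta\ge0$ and that the posterior is proper. Then every bounded Lipschitz function $F$ satisfies
$$\gamma\operatorname{Var}_\pi(F(T))\le\frac{72}{m}E_\pi[F'(T)^2].$$

*Proof.* By (3.1) and Fact 2.2, given $\beta$, the variable $T$ is a constant minus $\log\chi^2_{\delta+m}$. This law is log-concave. Its variance is the trigamma function at $x=(\delta+m)/2\ge1/2$, which is at most $1/x+1/x^2\le6/m$. Any log-concave variable $T$ on the line satisfies $\operatorname{Var}(F(T))\le12\operatorname{Var}(T)E[F'(T)^2]$ (Bobkov, 1999). Apply this conditionally on $\beta$ and use (2.1). □

Letting $F$ run through truncations of the identity gives
$$\gamma\le\frac{72}{m\operatorname{Var}_\pi(T)},\tag{4.1}$$
with $\gamma=0$ if $T$ is not square integrable. For $L\equiv1$ we have $\kappa=1$, and $\operatorname{Var}_\pi(T)$ does not depend on $m$. In that case the gap has exact order $1/m$. The next claim shows that the factor $\kappa$ is needed as well.

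**Claim 4.2.** Let $\delta>0$. For $K>0$ put $R=e^{K/\delta}$ and $L(\beta)=\min\{1,e^{K(b/R-1)}\}$, a bounded log-concave function. For all $m$ and all $K\ge K_0(\delta)$, we have $e^{-K}/2\le\kappa\le e^{1-K}$ and
$$\gamma\le C(\delta)\,\frac{\kappa}{m}\,\big(\log(1/\kappa)\big)^{2\delta}.$$

*Proof.* Take $K_0$ so large that $2\le K\le R$. Given $\Sigma$, the prior law of $b$ is $N(0,\sigma)$. Hence
$$e^{-K}/2\le M(\Sigma)\le\min\{1,\ e^{-K+K^2\sigma/(2R^2)}\},$$
and $M(\Sigma)\ge c$ when $\sigma\ge R^2$. The bounds on $\kappa$ follow by taking $\sigma\in[1,2]$.

Under the prior, $\sigma\sim1/\chi^2_\delta$, so $\Pr(T\ge t)$ is comparable to $e^{-\delta t/2}$ for $t\ge0$. Let $t_0=2\log(R/K)\ge0$. Then $\Pr(T\ge t_0)\le CK^\delta e^{-K}$, and $M\le Ce^{-K}$ on $\{T\le t_0+1\}$. It follows that
$$\bar L\le CK^\delta e^{-K},\qquad \bar L\,\pi(t_0<T<t_0+1)\le CK^\delta e^{-2K},$$
$$\bar L\,\pi(T\le0)\ge ce^{-K},\qquad \bar L\,\pi(T\ge2\log R)\ge ce^{-K}.$$
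Let $F$ be $0$ up to $t_0$, linear on $[t_0,t_0+1]$, and $1$ afterwards. Then
$$\operatorname{Var}_\pi(F(T))\ge\pi(F(T)=0)\,\pi(F(T)=1)\ge ce^{-2K}/\bar L^2 .$$
Claim 4.1 gives $\gamma\le CK^\delta\bar L/m\le CK^{2\delta}e^{-K}/m$. □

### 4.3 Example 3: Models That Are Not Geometrically Ergodic

For $s>0$, the function $\omega_s(b)=b(\log b)^{-s}$ is positive, increasing and concave on $b\ge b_s=e^{s+1}$.

**Claim 4.3.** In each of the following models the posterior is proper, but the sampler is not geometrically ergodic.

(a) *An unbounded log-concave likelihood.* Let $p$, $m$ and $\delta>0$ be arbitrary. Take $d=0$, $s=2/\delta$ and $L=\omega_s(b)^\delta\,1\{b\ge b_s\}$.

(b) *A flat prior with $p-1<\nu\le p-1+d$.* Let $p$ and $m$ be arbitrary. Take $s=2/\delta$, and let $\ell$ be the indicator of the convex set $\{b\ge b_s,\ |\mu|\le\omega_s(b)^{\delta/d}\}$.

(c) *The improper prior $\nu=p-1$.* Take $d=0$, with $m=1$ if $p\ge2$ and $m=2$ if $p=1$. Write $\beta=(b,b')\in\mathbf R^n$, where $n=mp$. Take $s=2/(n-1)$, and let $L$ be the indicator of the convex set $\{b\ge b_s,\ |b'|\le\omega_s(b)\}$.

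*Proof.* In (a), the prior density of $b$ is proportional to $(1+b^2)^{-(\delta+1)/2}$. In (b), the set is convex because $\delta/d\le1$, and integrating out $\mu$ gives a multiple of the function $L$ in (a). In (c), integrating out $\Sigma$ leaves $L(\beta)(1+|\beta|^2)^{-n/2}$, and the slice at $b$ has volume proportional to $\omega_s(b)^{n-1}$.

In all three cases, the unnormalized posterior density of $b$ is thus comparable to $1/(b\log^2b)$ on $[b_s,\infty)$. It is integrable, and $E_\pi[\log b]=\infty$. Given $\beta$, the variable $\sigma$ is distributed as a number exceeding $b^2$ divided by $\chi^2_{\delta+m}$. So $T$ is not integrable. By (4.1) we have $\gamma=0$, and Fact 2.1 applies. □

## 5 Concluding Discussion

With a bounded log-concave likelihood and the proper priors considered here, lack of identification never destroys geometric ergodicity of the exact sampler. The gap can nevertheless be small, and Theorem 3.1 limits how small in terms of $\kappa$ and $m$.

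The bound is a worst-case statement. With informative data, $\kappa$ is typically exponentially small in $m$, and the results of Ascolani and Zanella (2024) indicate much faster mixing for typical large data sets. We have not determined whether the logarithmic factor in Claim 4.2 is necessary. Our theorems do not cover unknown dispersion parameters or approximate updates of the second block.

## 6 Appendix A: A Weighted Poincaré Inequality

In this section and the next, $C$ and $c$ denote positive constants that depend only on $r$ and the pairs $(p_j,\nu_j)$. Put
$$\epsilon=\min\{1,\ \min_j(\nu_j-p_j+1)/4\}.$$
Let $(X,\Sigma)$ be drawn from the prior $\phi(X|\Sigma)q(\Sigma)$, independently of the pair $(Z,\Xi)$ from subsection 3.1. For $\lambda\in(0,1)$ and $\eta=1-\lambda$, put
$$Y=Y_\lambda=\lambda X+\eta Z,\qquad A_j=\lambda^2\Sigma_j+\eta^2\Xi_j,\qquad S_j=I+Y_j^TY_j,$$
$$J_j=\big|S_j^{-1/2}Y_j^T(Y_j-Z_j)S_j^{-1/2}\big|^2 .$$
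Given $(\Sigma,\Xi)$, the density of $Y$ is $\phi(\cdot|A)$, where $A=(A_1,\dots,A_r)$.

### 6.1 Main Results

**Claim 6.1.** For every $j$, every $\lambda\in(0,1)$ and every measurable $h\ge0$,
$$E[J_j\,h(Y_\lambda)]\le C\lambda^{2\epsilon}\int hw .$$

We first deduce the lemma from this claim.

*Proof of Lemma 3.1.* For each fixed $z$ we have $\operatorname{Var}_\pi(g)\le E_\pi[(g-g(z))^2]$. Multiplying by $L_0(z)$ and averaging over the law of $Z$ gives
$$\kappa\bar L\operatorname{Var}_\pi(g)\le E\big[L(X)L_0(Z)(g(X)-g(Z))^2\big].$$
The derivative of $Y_\lambda$ in $\lambda$ is $X-Z=(Y_\lambda-Z)/\lambda$. The Cauchy–Schwarz inequality with weight $\lambda^{\epsilon-1}$ and (3.3) therefore give
$$(g(X)-g(Z))^2\le\frac1\epsilon\int_0^1\lambda^{1-\epsilon}\Big(\frac{d}{d\lambda}g(Y_\lambda)\Big)^2d\lambda\le\frac1\epsilon\int_0^1\lambda^{-1-\epsilon}v(Y_\lambda)\sum_jJ_j\,d\lambda .$$
By Condition (S), $L(X)L_0(Z)\le L(Y_\lambda)$ for every $\lambda$. Claim 6.1 with $h=Lv$ now yields
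$$\kappa\bar L\operatorname{Var}_\pi(g)\le\frac{C}{\epsilon}\int_0^1\lambda^{\epsilon-1}d\lambda\int Lvw=\frac{C}{\epsilon^2}\,\bar L\,E_\pi[v].\qquad\square$$

### 6.2 Technical Details

Fix a component $j$ and omit its index. Define
$$\theta=\min\{1,\lambda^2\|\Sigma\|\},\qquad\tau=\begin{cases}\theta+\lambda^2,&\lambda\le1/2,\\[2pt] 1+\eta^2\|A^{-1}\|^2,&\lambda>1/2,\end{cases}\tag{6.1}$$
$$W=S^{1/2}A^{-1}S^{1/2},\qquad V=V(Y,A)=\frac{\|S^{-1}\|\operatorname{tr}W}{1+\|A^{-1}\|}.$$

**Claim 6.2.** $E[J\,|\,Y,\Sigma,\Xi]\le C\tau(1+V^2)$.

*Proof.* Given $(Y,\Sigma,\Xi)$, the matrix $Z$ is normal with mean $\eta YA^{-1}\Xi$. Its rows are independent with a common covariance $\Gamma\preceq\Xi\preceq2I$. Since $\eta Z=Y-\lambda X$, the matrix $\eta^2\Gamma$ is also the conditional covariance of a row of $\lambda X$. Hence $\eta^2\Gamma\preceq\lambda^2\Sigma$, and $\|\Gamma\|\le4\theta$ when $\lambda\le1/2$.

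Put $N=I-\eta A^{-1}\Xi=A^{-1}(\lambda^2\Sigma-\lambda\eta\Xi)$. Separating the mean from the fluctuation,
$$E[J\,|\,Y,\Sigma,\Xi]=\big|S^{-1/2}Y^TYNS^{-1/2}\big|^2+\operatorname{tr}(S^{-1}Y^TY)\operatorname{tr}(S^{-1}\Gamma)\le\big|S^{1/2}NS^{-1/2}\big|^2+p^2\|\Gamma\|,$$
where we used $Y^TY\preceq S$ and $S\succeq I$. The term $p^2\|\Gamma\|$ is at most $C\tau$.

The two expressions for $N$ give
$$S^{1/2}NS^{-1/2}=I-\eta WS^{-1/2}\Xi S^{-1/2}=WS^{-1/2}(\lambda^2\Sigma-\lambda\eta\Xi)S^{-1/2}.$$
Since $|W|\le\operatorname{tr}W$, we obtain the two bounds
$$\big|S^{1/2}NS^{-1/2}\big|\le\sqrt p+2\eta(1+\|A^{-1}\|)V,\tag{6.2}$$
$$\big|S^{1/2}NS^{-1/2}\big|\le(\lambda^2\|\Sigma\|+2\lambda)(1+\|A^{-1}\|)V.\tag{6.3}$$
For $\lambda>1/2$, the claim follows from (6.2). For $\lambda\le1/2$ we have $\|A^{-1}\|\le4$. We then use (6.2) if $\theta=1$, and (6.3) if $\theta<1$. □

**Claim 6.3.** Fix $Y$, and let $A$ be distributed as $IW(S,k)$ with $k>p-1$. Then $E[V(Y,A)^2]\le C$, uniformly in $Y$ and $k$.

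*Proof.* Here $W^{-1}\sim IW(I,k)$. Let $s\ge1$ be the smallest eigenvalue of $S$, with unit eigenvector $u$. Then $\|S^{-1}\|=1/s$ and $\|A^{-1}\|\ge u^TA^{-1}u=u^TWu/s$. Hence
$$V\le\frac{\operatorname{tr}W}{1+u^TWu}.$$
By Fact 2.2, $E[(\operatorname{tr}W)^4]\le(pk+6)^4$. Moreover, $E[(1+u^TWu)^{-4}]$ is at most $1$, and at most $(k-8)^{-4}$ when $k>8$. The Cauchy–Schwarz inequality completes the proof. □

*Proof of Claim 6.1.* We restore the component indices. The components are independent, so Claim 6.2 gives
$$E[J_jh(Y)]\le C\,E[\tau_jH(A)],\qquad H(A)=\int\big(1+V(y_j,A_j)^2\big)h(y)\phi(y|A)\,dy .$$
Apply Lemma 7.1 below to one component at a time, using its second inequality for component $j$ and its first for the others. This gives
$$E[\tau_jH(A)]\le C\lambda^{2\epsilon}\int H(A)q(A)\,dA .$$
By (3.1), $\phi(y|A)q(A)$ equals $w(y)$ times the product of the $IW(I+y_i^Ty_i,k_i)$ densities of the $A_i$. By Claim 6.3, the last integral is at most $C\int hw$. □

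## 7 Appendix B: Comparison of Inverse-Wishart Laws

This section concerns a single component. Thus $\Sigma$ has density
$$q(\Sigma)\propto(\det\Sigma)^{-a}e^{-\operatorname{tr}\Sigma^{-1}/2},\qquad a=(\nu+p+1)/2 .$$
The matrix $\Xi$ is independent of $\Sigma$ and uniform on $\{I\preceq\Xi\preceq2I\}$, and $A=\lambda^2\Sigma+\eta^2\Xi$. Put $\delta=\nu-p+1$, so that $\epsilon\le\min\{1,\delta/4\}$.

**Lemma 7.1.** Let $\tau$ be as in (6.1). For every $\lambda\in(0,1)$ and every measurable $h\ge0$,
$$E[h(A)]\le C\int hq\qquad\text{and}\qquad E[\tau h(A)]\le C\lambda^{2\epsilon}\int hq .$$

*Proof.* **Case 1: $\lambda\le1/2$.** Here $A\succeq I/4$, and on this set $q(A)\ge c(\det A)^{-a}$. Given $\Sigma$, the density of $A$ is bounded by a constant and vanishes unless $0\preceq A-\lambda^2\Sigma\preceq2I$.

Now fix a matrix $A\succeq I/4$, and let $\mathcal E$ be the event that $\Sigma$ satisfies these two inequalities. Since $\lambda^2\le\lambda^{2\epsilon}$, it suffices to prove
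$$\Pr(\mathcal E)\le C(\det A)^{-a},\qquad E[\theta\,1_{\mathcal E}]\le C\lambda^{2\epsilon}(\det A)^{-a}.\tag{7.1}$$
The law of $\Sigma$ is invariant under orthogonal conjugation. So we may take $A$ diagonal, with its first $l$ entries greater than $4$ and the others at most $4$.

Suppose first that $l=0$. Then $(\det A)^{-a}\ge4^{-pa}$ and $E[\theta]\le\lambda^{2\epsilon}E[(\operatorname{tr}\Sigma)^\epsilon]$. This expectation is finite, because the diagonal entries of $\Sigma$ have law $1/\chi^2_\delta$ and $\epsilon<\delta/2$. This proves (7.1) when $l=0$.

Suppose next that $l\ge1$, and partition all matrices after the first $l$ coordinates. On $\mathcal E$,
$$\lambda^2\Sigma_{11}\succeq A_{11}-2I\succeq A_{11}/2,$$
and each entry of $\Sigma$ is confined to a fixed interval of length $4\lambda^{-2}$. Replace $\Sigma_{22}$ by the Schur complement $U=\Sigma_{22}-\Sigma_{21}\Sigma_{11}^{-1}\Sigma_{12}$. This change of variables has unit Jacobian, and
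$$\det\Sigma=\det\Sigma_{11}\det U,\qquad\operatorname{tr}\Sigma^{-1}\ge\operatorname{tr}U^{-1}.$$
The integral of $(\det U)^{-a}e^{-\operatorname{tr}U^{-1}/2}$ over positive definite $U$ is finite. Indeed, it is the normalizing constant of $IW(I,\nu+l)$ in dimension $p-l$. (It is absent when $l=p$.)

The blocks $\Sigma_{11}$ and $\Sigma_{12}$ have $n_l=l(l+1)/2+l(p-l)$ free entries. Integrating over them gives
$$\Pr(\mathcal E)\le C\lambda^{2al-2n_l}(\det A_{11})^{-a}.$$
Now $2al-2n_l=l(\nu-p+l)\ge\delta\ge2\epsilon$, and $\det A\le4^p\det A_{11}$. As $\theta\le1$, both parts of (7.1) follow.

**Case 2: $\lambda>1/2$.** Here $\tau\ge1$ and $\lambda^{2\epsilon}\ge1/4$. For fixed $\Xi$, the map $\Sigma\mapsto A$ is affine with Jacobian $\lambda^{p(p+1)}\ge2^{-p(p+1)}$. It therefore suffices to prove the pointwise bound
$$\tau\,q(\Sigma)\le C\,q(A).\tag{7.2}$$
Let $\sigma_1,\dots,\sigma_p$ be the eigenvalues of $\Sigma$, and put $\rho_i=\lambda^2\sigma_i+\eta^2$. Since $\lambda^2\Sigma+\eta^2I\preceq A\preceq\Sigma+2\eta^2I$,
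$$\frac{\tau\,q(\Sigma)}{q(A)}\le\prod_{i=1}^p\Big(1+\frac{\eta^2}{\rho_i^2}\Big)\Big(1+\frac{2\eta^2}{\sigma_i}\Big)^a\exp\Big\{\frac1{2\rho_i}-\frac1{2\sigma_i}\Big\}.$$
Consider one factor, drop the index, and put $x=\eta^2/(\sigma\rho)$. The inequalities $\sigma\le4\rho$, $\eta^2\le\rho\le\sigma+\eta^2$ and $1-\lambda^2\le2\eta$ give
$$\frac{\eta^2}{\rho^2}=\frac{x\sigma}{\rho}\le4x,\qquad\frac{\eta^2}{\sigma}=x\rho\le\frac{\eta^2}{\rho}+x\eta^2\le1+x,$$
$$\frac1\sigma-\frac1\rho=x-\frac{1-\lambda^2}{\rho}\ge x-4\sqrt x .$$
The factor is therefore at most $(1+4x)(3+2x)^ae^{2\sqrt x-x/2}$, which is bounded on $x\ge0$. This proves (7.2). □
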